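\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{\emph{#1.}} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Existence and nonexistence in $L^p$, $p<2$, for 1D wave equations with nonlinear and localized damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $z_{tt}-z_{xx}+a(x)g(z_t)=0$ on $(0,1)$ with Dirichlet conditions and data in $W^{1,p}_0\times L^p$. The coefficient $a\geq0$ is continuous and positive at an endpoint, and $g$ is $C^1$ and non-decreasing with $g(0)=0<g'(0)$. For $p\geq2$ the problem is known to be well posed whatever the growth of $g$. We show that this range is optimal. For $1<p<2$, all data have a solution whose damping term is integrable on $(0,T)\times(0,1)$ if and only if $g(s)=O(|s|^{(p+1)/(2-p)})$ at infinity. For $p=1$ the condition is $g(s)=O(|s|)$. Moreover, whenever $a$ vanishes on an interval, we construct a smooth increasing $g$ for which, for every $p<2$, generic data have no solution on any time interval, even in the sense of distributions with a locally integrable damping term. The proofs use an interaction estimate for the Riemann invariants and an explicit solution of a dry friction problem.
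\end{abstract}

\section{Introduction}
The subject of this paper is the solvability of the damped string equation
\begin{equation}\label{prob}
\left\{
\begin{array}{ll}
z_{tt}-z_{xx}+a(x)g(z_t)=0 & \text{in } \R_+\times(0,1),\\
z(t,0)=z(t,1)=0 & \text{for } t\geq0,\\
z(0,\cdot)=z_0,\quad z_t(0,\cdot)=z_1 & \text{in } (0,1),
\end{array}\right.
\end{equation}
for data in $X_p=W^{1,p}_0(0,1)\times L^p(0,1)$ with $1\leq p<2$. Such data may have infinite energy. The coefficient $a\geq 0$ is continuous and is positive at one end of the string. The function $g$ is $C^1$ and non-decreasing, with $g(0)=0<g'(0)$.

For $p=2$ the existence theory is classical and goes back to Lions and Strauss \cite{LS}. No growth condition on $g$ is needed, because the energy identity bounds the integral of $a\,g(z_t)z_t$, and therefore that of $a|g(z_t)|$.

The theory for $p\neq2$ started with Haraux \cite{H}, who observed that
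\[
E_p(t)=\frac1p\int_0^1\big(|z_x+z_t|^p+|z_x-z_t|^p\big)\,dx
\]
does not increase, and that $|\cdot|^p$ may be replaced by other convex functions. Chitour, Marx and Prieur \cite{CMP} solved \eqref{prob} in $X_\infty$, and in $X_p$ for $p\geq2$ when $g$ is linearly bounded. Linear damping is treated, also for $p<2$, in \cite{KMJC,CN}. For damping acting on the boundary, necessary and sufficient conditions for existence in $X_p$ are given in \cite{CMM}.

The closest works to ours are \cite{KC} and its sequel \cite{CKMM}. Kafnemer and Chitour \cite[Theorem 3.1]{KC} removed all growth conditions on $g$. They obtained strong solutions for every $p\in[1,\infty)$, but weak solutions only for $p\geq2$. Chitour, Kafnemer, Martinez and Mebkhout \cite[Theorem 2.3]{CKMM} added weak solutions for $1\leq p<2$, for a class of globally Lipschitz $g$. We know of no result on data in $X_p$, $p<2$, for superlinear $g$.

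The restriction $p\geq2$ in \cite{KC} looks technical. The density argument used there shows that bounded solutions converge in $X_p$ as soon as their data do, and it works for every $p\geq1$. We prove that the restriction is nevertheless necessary: the limit need not solve the equation. We also find the exact growth of $g$ that can be allowed below $p=2$. Set
\begin{equation}\label{mp}
m_p=\frac{p+1}{2-p}\quad\text{for } 1<p<2,\qquad m_1=1 .
\end{equation}

We first consider weak solutions, for which we require $a\,g(z_t)\in L^1((0,T)\times(0,1))$. This is automatic for $p\geq2$, and it is what gives a meaning to d'Alembert's formula. If $g(s)=O(|s|^{m_p})$ at infinity, every datum in $X_p$ has a unique global weak solution (Theorem~\ref{thm:ex}). If not, a generic datum has none (Theorem~\ref{thm:nonex}). For $g(s)=s+s^3$, for example, the range of well-posedness is exactly $p\geq5/4$. For $g(s)=s+|s|s$ it is $p>1$, and for $g(s)=\sinh s$ it is $p\geq2$. The critical exponent jumps at $p=1$, since $m_p\to2$ as $p\downarrow1$.

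We then show that the obstruction is not always confined to the initial time. For each $a$ vanishing on an interval, there is a smooth odd $g$ with $g'\geq1$ such that generic data in $\bigcap_{p<2}X_p$ have no solution even with $a\,g(z_t)$ locally integrable in the open rectangle. For $1<p<2$ and suitable $a$, there are examples in $X_p$ in which $g$ exceeds $|s|^{m_p}$ by an arbitrarily slowly growing factor (Theorem~\ref{thm:dist}). In these examples a narrow pulse enters the damped region and is stopped by friction. It leaves a kink in the string, which relaxes so slowly that the damping force accumulates a large integral.

Section~\ref{sec:state} contains the hypotheses, the notions of solution and the basic estimates. Existence is proved in Section~\ref{sec:wp}. Sections~\ref{sec:weak} and~\ref{sec:dist} contain the two nonexistence results.

\section{Statement of the problem}\label{sec:state}
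We work under the hypotheses of \cite{KC}.

\medskip\noindent
$\mathbf{(H_1)}$ The function $a:[0,1]\to\R_+$ is continuous, and $a\geq a_0>0$ on an open interval $\omega$ having $0$ or $1$ as an endpoint.

\medskip\noindent
$\mathbf{(H_2)}$ The function $g\in C^1(\R)$ is non-decreasing, $g(0)=0$ and $g'(0)>0$.

\medskip\noindent
For $1\leq p<2$ we also consider the following growth condition, with $m_p$ as in \eqref{mp}.

\medskip\noindent
$\mathbf{(G_p)}$ There is $C>0$ such that $|g(s)|\leq C(1+|s|^{m_p})$ for all $s\in\R$.

\medskip\noindent
We write $Q_T=(0,T)\times(0,1)$, and $X_{2-}$ denotes the Fr\'echet space $\bigcap_{p<2}X_p$. A property is \emph{generic} if it holds on a dense $G_\delta$ set.

\begin{Definition}\label{def}
Let $(z_0,z_1)\in X_p$ and $T>0$.
\begin{description}
\item[$(i)$] A function $z\in L^\infty(0,T;W^{1,1}(0,1))\cap W^{1,\infty}(0,T;L^1(0,1))$ is a distributional solution on $(0,T)$ if $a\,g(z_t)\in L^1_{\rm loc}(Q_T)$, the equation holds in $\mathcal D'(Q_T)$, and $(z_x,z_t)(t)\to(z_0',z_1)$ weakly in $L^1$ as $t\to0$ outside a null set.
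\item[$(ii)$] It is a weak solution if, in addition, $(z,z_t)\in L^\infty(0,T;X_p)$ and $a\,g(z_t)\in L^1(Q_T)$.
\end{description}
\end{Definition}
Notion $(i)$ is deliberately weak. It involves neither boundary conditions nor an energy inequality.

Let $f=a\,g(z_t)$. The Riemann invariants $\rho=z_x+z_t$ and $\xi=z_x-z_t$ satisfy
\begin{equation}\label{sys}
\xi_t+\xi_x=f,\qquad \rho_t-\rho_x=-f .
\end{equation}
Extend $z$ and $f$ to odd functions of $x\in\T=\R/2\mathbb Z$. The problem then has a single unknown $\xi$, with
\begin{equation}\label{unfold}
\rho(t,x)=\xi(t,-x),\qquad v:=\frac{\rho-\xi}{2},\qquad f=a\,g(v)\ \text{on }(0,1),\qquad f\ \text{odd in }x.
\end{equation}
The map $(z_0,z_1)\mapsto\xi_0$ identifies $X_p$ with the functions of mean zero in $L^p(\T)$, whose norm we denote by $\|\cdot\|_p$. D'Alembert's formula reads
\begin{equation}\label{duh}
\xi(t,y+t)=\xi_0(y)+\int_0^tf(\tau,y+\tau)\,d\tau\qquad\text{for a.e. }y .
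\end{equation}
A \emph{solution of \eqref{duh}} is a function $\xi\in C([0,T];L^1(\T))$ which satisfies \eqref{duh}, with $f$ given by \eqref{unfold} and integrable.

If $\xi_0$ has mean zero and $f$ is any odd integrable function, then \eqref{duh} and $z=\frac12\int_{-x}^x\xi$ define a solution of the linear Dirichlet problem $z_{tt}-z_{xx}=-f$. It is the only one with $(z,z_t)\in L^\infty(0,T;X_1)$, as one sees by testing against $\sin k\pi x$. Weak solutions thus correspond exactly to solutions of \eqref{duh} that are bounded in $L^p(\T)$. It is convenient to allow any mean in \eqref{duh}. Adding a constant to $\xi$ changes neither $v$ nor $f$.

\begin{Proposition}\label{prop:ent}
Let $\hat\xi,\hat\rho,\hat f$ be the differences of the quantities $\xi,\rho,f$ attached to two solutions of \eqref{duh}, one of which may be zero. Let $\F\geq0$ be convex and $C^1$. Assume that $\F$ is Lipschitz or that the solutions are bounded. Then
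\begin{gather}
(\partial_t+\partial_x)\F(\hat\xi)+(\partial_t-\partial_x)\F(\hat\rho)=-|\hat f|\,|\F'(\hat\rho)-\F'(\hat\xi)|,\label{local}\\
\int_\T\F(\hat\xi(t))+\iint_{Q_t}|\hat f|\,|\F'(\hat\rho)-\F'(\hat\xi)|=\int_\T\F(\hat\xi_0),\label{global}\\
\int_0^t\F(\hat\rho(\tau,y+\tau))\,d\tau\leq\int_\T\F(\hat\xi_0)\qquad\text{for $t\leq1$ and a.e. }y.\label{flux}
\end{gather}
\end{Proposition}
\begin{pf}
Each invariant is absolutely continuous along almost every characteristic of its own family. By the chain rule, the left side of \eqref{local} is $\hat f\,(\F'(\hat\xi)-\F'(\hat\rho))$. This is even in $x$, and on $(0,1)$ the monotonicity of $g$ gives $\hat f\,(\hat\rho-\hat\xi)\geq0$. This proves \eqref{local}, and \eqref{global} follows by integration.

For \eqref{flux}, integrate \eqref{local} over $\{0<\tau<t,\ y+\tau<x<y+2-\tau\}$. The flux entering through the base is twice the right side of \eqref{flux}. The flux leaving through the left edge is twice its left side. The other outgoing fluxes are non-negative.
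\end{pf}

\begin{Remark}
Identity \eqref{global} is due to Haraux \cite{H}, and it is applied to differences of solutions in \cite{KC}. By approximation, the inequalities obtained from \eqref{local} also hold for $\F(s)=|s|$ and $\F(s)=(\pm s-K)_+$. This gives finite speed of propagation. It also gives a maximum principle: if $\xi\leq K$ and $\rho\leq K$ where their respective characteristics enter a convex polygon, then $\xi,\rho\leq K$ in the polygon. The same holds for lower bounds.
\end{Remark}

\begin{Corollary}\label{cor:gen}
For bounded $\xi_0$, equation \eqref{duh} has a unique global solution, and $\inf\xi_0\leq\xi\leq\sup\xi_0$. The maps $\xi_0\mapsto\xi(t)$ are contractions for every norm $\|\cdot\|_p$. They therefore extend to $L^1(\T)$, and we call the result the \emph{generalized solution}. It lies in $C(\R_+;L^p(\T))$ if $\xi_0\in L^p(\T)$, $p<\infty$. Every solution of \eqref{duh} is the generalized solution.
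\end{Corollary}
\begin{pf}
Let $K=\|\xi_0\|_\infty$, and make $g$ constant on each side of $[-K,K]$. Picard iteration gives a global solution of the modified problem. By the maximum principle $|\xi|\leq K$. Hence $|v|\leq K$, and the modification has no effect. The rest follows from \eqref{global}.
\end{pf}

Distributional solutions are also determined by their data, away from the influence of the boundary. The proof uses truncations, as in the theory of renormalized solutions \cite{DL}.

\begin{Lemma}\label{lem:uniq}
The Riemann invariants of a distributional solution coincide with those of the generalized solution in $\Delta_T=\{0<t<T,\ t<x<1-t\}$.
\end{Lemma}
\begin{pf}
System \eqref{sys} holds in $Q_T$ with $f\in L^1_{\rm loc}$. The invariants are thus locally absolutely continuous along almost every characteristic, and \eqref{local} holds in $Q_T$ for Lipschitz $\F$. Take $\F(s)=\sqrt{1+s^2}$, integrate over $\Delta_T\cap\{t>s\}$ and let $s\to0$. Since $\rho$ and $\xi$ lie in $L^\infty(0,T;L^1)$, we find that $|f|\,|\F'(\rho)-\F'(\xi)|\in L^1(\Delta_T)$.

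Fix $k>0$ and consider the set $\{|\xi|\leq k\}$. Where $|\rho|\leq2k$, the function $f$ is bounded. Elsewhere $|\F'(\rho)-\F'(\xi)|\geq\F'(2k)-\F'(k)>0$. Hence $f\one_{\{|\xi|\leq k\}}\in L^1(\Delta_T)$. By the chain rule along characteristics, the truncation of $\xi(t)$ at height $k$ converges in $L^1_{\rm loc}(0,1)$ as $t\to0$.

Take $s_n\to0$ such that the invariants at time $s_n$ converge weakly to the data. They are uniformly integrable by the Dunford--Pettis theorem. Together with the convergence of the truncations, this gives $\xi(s_n)\to\xi_0$ strongly in $L^1(0,1)$. The same holds for $\rho$.

Now apply \eqref{local} with $\F=|\cdot|$, on $\Delta_T\cap\{t>s_n\}$, to the difference with a bounded solution $\xi^*$. As $n\to\infty$ we obtain
\[
\int_t^{1-t}\big(|\xi-\xi^*|+|\rho-\rho^*|\big)(t,x)\,dx\leq\|\xi_0-\xi_0^*\|_1 .
\]
It remains to let $\xi_0^*\to\xi_0$.
\end{pf}

\section{Well-posedness}\label{sec:wp}
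\begin{Theorem}\label{thm:ex}
Let $1\leq p<2$ and assume $\mathbf{(H_1)}$, $\mathbf{(H_2)}$ and $\mathbf{(G_p)}$. For every $(z_0,z_1)\in X_p$ and every $T>0$, Problem \eqref{prob} has a unique weak solution on $(0,T)$. It satisfies $(z,z_t)\in C([0,T];X_p)$, and the energy $E_p$ of the difference of two solutions is non-increasing.
\end{Theorem}
\begin{pf}
By Corollary~\ref{cor:gen}, we only have to show that the generalized solution solves \eqref{duh}. By iteration we may take $T=1$. Let $\xi^n$ be the solution whose datum is $\xi_0$ truncated at height $n$. Then $\xi^n\to\xi$ in $C([0,1];L^p)$ and $f^n\to f$ in measure. By Vitali's theorem, it suffices to prove that $(f^n)$ is uniformly integrable on $Q_1$. For $p=1$ this follows from $|f^n|\leq C(1+|v^n|)$.

Let $1<p<2$. We drop the index $n$, except that $\xi_0$ still denotes the untruncated datum. Constants $C$ depend only on $a,g,p$. For $k\geq1$ set
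\[
\F_k(s)=(|s|-k)_+^p,\qquad \eps_k=\int_\T\F_k(\xi_0),\qquad G=\iint_{Q_1}|f|,\qquad w=\max(|\rho|,|\xi|).
\]
Then $\eps_k\to0$ as $k\to\infty$, and $G$ is finite for each $n$.

\medskip\noindent\textbf{Interaction estimate.}
By \eqref{duh} and \eqref{flux},
\begin{equation}\label{inter}
\iint_{Q_1}|\xi|\,\F_k(\rho)\leq\int_\T\Big(\sup_{t\leq1}|\xi(t,y+t)|\int_0^1\F_k(\rho(t,y+t))\,dt\Big)dy\leq\eps_k\big(\|\xi_0\|_1+2G\big).
\end{equation}

\noindent\textbf{Points where $w\geq4k$ and $|v|\geq w^{2-p}/4$.}
The segment joining $\rho$ to $\xi$ has length $2|v|$, lies in $[-w,w]$ and has an endpoint of modulus $w$. Since $|v|\leq w$, it contains a segment of length $|v|/2$ on which $w/2\leq|s|\leq w$. There $\F_k''(s)\geq p(p-1)w^{p-2}$. Hence $|\F_k'(\rho)-\F_k'(\xi)|\geq p(p-1)/8$. By \eqref{global}, the integral of $|f|$ over these points is at most $C\eps_k$.

\medskip\noindent\textbf{Points where $w\geq4k$ and $|v|<w^{2-p}/4$.}
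Here $|\rho-\xi|\leq w/2$, so both $|\rho|$ and $|\xi|$ are at least $w/2$, and $\F_k(\rho)\geq(w/4)^p$. By $\mathbf{(G_p)}$,
\[
|f|\leq Cw^{(2-p)m_p}=Cw^{p+1}\leq C|\xi|\,\F_k(\rho),
\]
and \eqref{inter} applies.

\medskip\noindent\textbf{Conclusion.}
Adding the two contributions gives
\begin{equation}\label{tail}
\iint_{Q_1\cap\{w\geq4k\}}|f|\leq C\eps_k\big(1+\|\xi_0\|_1+G\big).
\end{equation}
On $\{w<4k\}$, the function $f$ is bounded independently of $n$. Choosing $k$ with $C\eps_k\leq1/2$, we see that $G$ is bounded independently of $n$. The right side of \eqref{tail} then tends to $0$ as $k\to\infty$, uniformly in $n$. This is the required uniform integrability.
\end{pf}

\begin{Remark}
Estimate \eqref{inter} is in the spirit of the interaction estimates for one-dimensional discrete Boltzmann equations; see Bony \cite{B}. It is not needed for $p\geq2$. In that case \eqref{global} with $\F(s)=s^2$ bounds $\iint|f||v|$, which gives uniform integrability for any $g$. The solutions of \cite{KC} are therefore weak solutions in the sense of Definition~\ref{def}.
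\end{Remark}

\section{Nonexistence of weak solutions}\label{sec:weak}
We now prove the converse of Theorem~\ref{thm:ex}.

\begin{Theorem}\label{thm:nonex}
Let $1\leq p<2$. Assume $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$, and suppose that $\mathbf{(G_p)}$ fails. Then, for generic $(z_0,z_1)\in X_p$, Problem \eqref{prob} has no weak solution on $(0,T)$ for any $T>0$.
\end{Theorem}

\begin{Remark}
The proof makes the integral of the damping term diverge at $t=0$, near an end of the string. It does not rule out distributional solutions, which are the subject of Section~\ref{sec:dist}.
\end{Remark}

\subsection{Two auxiliary lemmas}
For a bounded open set $U\subset(0,\infty)\times(0,1)$, let
\[
\I_U(\xi_0)=\iint_Ua\,|g(v)|\in[0,\infty],
\]
computed along the generalized solution.

\begin{Lemma}\label{lem:baire}
Suppose that for every bounded $\xi_0$ and all $\eps,N>0$ there is a bounded $P$ with $\|P\|_p\leq\eps$ and $\I_U(\xi_0+P)>N$. Then $\I_U=\infty$ generically in $X_p$. If the assumption holds for all $p<2$, then $\I_U=\infty$ generically in $X_{2-}$.
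\end{Lemma}
\begin{pf}
The sets $\{\I_U>N\}$ are open, by Corollary~\ref{cor:gen} and Fatou's lemma. They are dense, because bounded data are dense and subtracting the mean of $P$ does not change $\I_U$. Baire's theorem concludes the proof.
\end{pf}

We shall compare a bounded solution $\xi$ with an explicit bounded function $\bar\xi$. This function will satisfy \eqref{duh} with a prescribed odd force, equal to $a\sigma$ on $(0,1)$ for some bounded $\sigma$. Define $\bar\rho$ and $\bar v$ as in \eqref{unfold}. The chain rule shows that $D(t)=\|\xi(t)-\bar\xi(t)\|_2^2$ satisfies
\begin{equation}\label{rel}
D'(t)=4\int_0^1a\,\big(\sigma-g(v)\big)(v-\bar v)\,dx .
\end{equation}
The next lemma says that a force of order $A$ is needed to hold a kink of slope $A$ in place.

\begin{Lemma}\label{lem:imp}
Let $A>0$, let $I$ be an interval of length $d$, and let $L=24d$. Assume that $I+[0,L]\subset(0,1)$. Let $J$ be a closed time interval with $|J|\geq L$. Suppose that, for $t\in J$,
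\[
\bar\xi(t)\geq A/8\ \text{on }I,\qquad\bar\xi(t)=0\ \text{on }I+L,\qquad D(t)\leq2^{-10}A^2d .
\]
Then $\int_J\int_{I+[0,L]}|f|\,dx\,dt\geq A|J|/768$.
\end{Lemma}
\begin{pf}
For $t\in J$, the integral of $|\xi-\bar\xi|$ over an interval of length $d$ is at most $Ad/32$. If $t,t+L\in J$, then \eqref{duh} gives
\[
\int_t^{t+L}\!\!\int_{I+[0,L]}|f|\geq\int_I\xi(t)-\int_{I+L}\xi(t+L)\geq\frac{Ad}{16}.
\]
The interval $J$ contains at least $|J|/(2L)$ non-overlapping intervals of length $L$.
\end{pf}

A weak solution on $(0,T)$ is the generalized solution and has $\I_{Q_T}<\infty$. Since we may restrict to $T=1/n$, Theorem~\ref{thm:nonex} follows once the assumption of Lemma~\ref{lem:baire} is verified for each $U=Q_T$.

Fix $T$ and a bounded $\xi_0$. Replacing $x$ by $1-x$ if necessary, we have $a\geq a_0$ on $[0,\delta]$ for some $0<\delta\leq\min(T,1/2)$. Replacing $z$ by $-z$ and $g(s)$ by $-g(-s)$ if necessary, we have
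\begin{equation}\label{fail}
\limsup_{V\to+\infty}\,V^{-m_p}|g(-V)|=\infty .
\end{equation}

\subsection{Case $1<p<2$}
Fix $\eps>0$. Let $V\to\infty$ along a sequence on which $\lambda=V^{-m_p}|g(-V)|\to\infty$. Define $A$, $d$ and $\tau$ by
\[
A^{p+1}=2a_0\eps\,|g(-V)|,\qquad d=\eps A^{-p},\qquad\tau=2^{-14}Ad/V .
\]
Then $A\to\infty$, $Ad\to0$ and
\[
A^2d/V=\eps\,(2a_0\eps\lambda)^{1/m_p}\to\infty .
\]
Consequently $\tau\to0$ and $\tau/d\to\infty$.

Let $P(x)=A\,(1-|x|/(2d))_+$ for $|x|\leq1$, so that $\|P\|_p^p\leq4\eps$. We compare the solution issued from $\xi_0+P$ with the stationary function $\bar\xi=P$. Here $\bar v=0$. On $(0,2d)$ we have $\sigma=-A/(2da)\in[g(-V),0]$, and $\sigma=0$ on $(2d,1)$. The product $(\sigma-g(v))v$ is non-positive if $v\geq0$ or $v\leq-V$, and it is at most $|\sigma|V$ otherwise. By \eqref{rel},
\[
D(t)\leq\|\xi_0\|_2^2+4AVt\leq2^{-10}A^2d\qquad\text{for }0\leq t\leq\tau,
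\]
once $V$ is large. Lemma~\ref{lem:imp} with $I=(0,d)$ and $J=[0,\tau]$ gives
\[
\I_{Q_T}(\xi_0+P)\geq A\tau/768\to\infty .
\]
This proves Theorem~\ref{thm:nonex} for $1<p<2$.\hfill$\blacksquare$

\subsection{Case $p=1$}
The mechanism is now different. A concentrated pulse is turned back many times, on widely separated time scales, and each reversal requires a fixed impulse.

Adding a constant, we assume $0\leq\xi_0\leq K$. Fix $M>0$ and an integer $N$. Let $P=\frac{M}{2t_0}\one_{(-t_0,t_0)}$, with $t_0$ to be chosen, so that $\|P\|_1=M$. We shift time so that $\xi$ starts from $\xi_0+P$ at time $t_0$. Then, for $t_0\leq t\leq\delta$,
\begin{equation}\label{cone}
\xi\geq0,\qquad\xi(t,x)\leq K\ \text{for }t<|x|\leq1,\qquad\int_{-t}^t\xi(t,x)\,dx\geq M .
\end{equation}
Indeed, the difference between $\xi$ and the solution starting from $\xi_0$ vanishes for $t<|x|\leq1$, and its integral remains $M$ because the forces are odd.

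We shall choose $t_N>\dots>t_0>0$, in this order, such that $t_N\leq\delta$ and
\begin{equation}\label{cost}
\int_{t_k}^{t_{k+1}}\!\!\int_\T|f|\geq\frac M2\qquad\text{for }0\leq k<N .
\end{equation}
Then $\I_{Q_T}(\xi_0+P)\geq NM/4$, which suffices. Put $\gamma(r)=-g(-r/2)$. On $(0,1)$ we have $f=-a\gamma(\xi-\rho)$, and \eqref{fail} says that $\limsup_{r\to+\infty}\gamma(r)/r=\infty$.

\medskip\noindent\textbf{First subcase: $\gamma(r)/r\to\infty$.}
Take $t_N=\delta$. Given $t=t_{k+1}$, we show that \eqref{cost} holds if $s=t_k$ is small enough, whatever the value of $t_0\leq s$. Suppose that it fails, and set
\[
\eta(y)=\min_{s\leq\tau\leq t}\xi(\tau,y+\tau),\qquad-2s<y<0 .
\]
By \eqref{duh} and \eqref{cone}, $\int\eta\geq M/2$. Hence $\int_B\eta\geq M/4$, where $B=\{\eta\geq M/(8s)\}$.

By \eqref{flux}, $\int_s^t\rho(\tau,y+\tau)\,d\tau\leq2K+M$. For $y\in B$ we thus have $\rho(\tau,y+\tau)\leq\eta(y)/2$ outside a set of times of measure at most $16s(2K+M)/M$. Moreover $y+\tau\in[0,\delta]$ for $2s\leq\tau\leq t$. If $s$ is small, it follows that $|f(\tau,y+\tau)|\geq a_0\gamma(\eta(y)/2)$ on a set of times of measure at least $t/2$. Therefore
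\[
\int_s^t\!\!\int_\T|f|\geq\frac{a_0tM}{16}\inf_{r\geq M/(16s)}\frac{\gamma(r)}r .
\]
For small $s$ this exceeds $M/2$, a contradiction.

\medskip\noindent\textbf{Second subcase: $\Theta_*:=\liminf_{r\to+\infty}\gamma(r)/r<\infty$.}
We must now keep the pulse away from the amplitudes at which the damping is weak. For this we follow the quantity $e(t,A)=\int_\T(\xi(t)-A)_+$.

\begin{Lemma}\label{lem:step}
Let $t_0\leq s$ and $2s<t\leq\delta$. Let $A,A',\eps>0$ satisfy
\[
A'\geq K+s\|a\|_\infty\gamma(A),\qquad(t-2s)\,a_0\gamma(\eps A)\geq A .
\]
Then $e(t,A')\leq e(s,A)+2\eps sA$.
\end{Lemma}
\begin{pf}
Replacing $\xi(s)$ by $\min(\xi(s),A)$ changes $\xi(t)$ by at most $e(s,A)$ in $L^1$. So we may assume that $0\leq\xi\leq A$ from time $s$ on. The bound $\xi(\tau,x)\leq K$ for $\tau<|x|\leq1$ still holds, by the maximum principle. Consider the strip
\[
\Sigma=\{(\tau,x):\ \tau-2s\leq x\leq\tau,\ \ x+\tau\geq2s,\ \ \tau\leq t\}\subset[s,t]\times[0,\delta].
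\]
A left-going characteristic enters $\Sigma$ with $\rho\leq K$ and stays in it for a time at most $s$. Along it, $\rho$ grows at a rate at most $\|a\|_\infty\gamma(A)$. Thus $\rho\leq A'$ on $\Sigma$, including the edge $x=\tau-2s$.

By the symmetry \eqref{unfold} and the maximum principle, $\xi\leq A'$ in the triangle $|x|\leq\tau-2s$, $\tau\leq t$. The same bound holds in the mirror image of $\Sigma$. Hence $\xi(t)\leq A'$ outside $[t-2s,t]$.

The right-going characteristics ending on $\{t\}\times[t-2s,t]$ lie in $\Sigma$ for $2s\leq\tau\leq t$. Along them, $\xi$ decreases at a rate at least $a_0\gamma(\eps A)$ whenever $\xi>A'+\eps A$. Since $\xi\leq A$, the second assumption gives $\xi(t)\leq A'+\eps A$ on $[t-2s,t]$.
\end{pf}

For $\Theta>\Theta_*$ and $0<\eps<1$, there are arbitrarily large $A$ with
\begin{equation}\label{level}
\gamma(A)=\Theta A,\qquad\gamma(\eps A)\geq\Theta\eps A .
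\end{equation}
To see this, take a large $r$ with $\gamma(r)\geq\Theta r/\eps$, and let $A$ be the first point after $r$ where $\gamma(A)=\Theta A$. Then $\Theta A\geq\gamma(r)$, so $\eps A\in[r,A]$, and \eqref{level} follows.

Define
\[
R_0=M,\qquad\eps_k=\frac{M}{8NR_k},\qquad R_{k+1}=\frac{4\|a\|_\infty R_k}{a_0\eps_k}.
\]
Note that $R_k\geq M$ and $\eps_k<1$. Choose $t_N\leq\delta$ with $2/(a_0t_N)>\Theta_*$ and $M/t_N\geq2K$, and put $A_N=R_N/t_N$. Given $t_{k+1}$ and $A_{k+1}$, take $A_k$ satisfying \eqref{level} with $\eps=\eps_k$ and $\Theta=2/(a_0\eps_kt_{k+1})$. Take it so large that $t_k:=R_k/A_k$ satisfies
\[
4t_k\leq t_{k+1},\qquad2t_kA_{k+1}\leq M/4 .
\]
Every $A_k$ is at least $2K$, and
\[
t_k\|a\|_\infty\gamma(A_k)=\tfrac12A_{k+1},\qquad\tfrac12t_{k+1}\,a_0\gamma(\eps_kA_k)\geq A_k .
\]
Lemma~\ref{lem:step} thus gives $e(t_{k+1},A_{k+1})\leq e(t_k,A_k)+M/(4N)$. Also $e(t_0,A_0)=0$, because $\xi(t_0)\leq K+A_0/2$. Hence $e(t_k,A_k)\leq M/4$ for all $k$, and
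\[
\int_{t_{k+1}-2t_k}^{t_{k+1}}\xi(t_{k+1},x)\,dx\leq\frac M4+2t_kA_{k+1}\leq\frac M2 .
\]
By \eqref{cone}, the same characteristics carried a mass at least $M$ at time $t_k$. So \eqref{cost} follows from \eqref{duh}. The proof of Theorem~\ref{thm:nonex} is complete.\hfill$\blacksquare$

\section{Nonexistence of distributional solutions}\label{sec:dist}
If $a$ vanishes on an interval, singularities can travel for a while before they meet the damping. This allows us to move the divergence to positive times and interior points.

\begin{Theorem}\label{thm:dist}
\begin{description}
\item[$(i)$] Let $a$ satisfy $\mathbf{(H_1)}$ and vanish on a non-empty open interval. There is an odd $g\in C^\infty(\R)$ with $g'\geq1$ and with the following property. In each $X_p$, $1\leq p<2$, and in $X_{2-}$, generic data have no distributional solution on $(0,T)$ for any $T>0$.
\item[$(ii)$] Let $1<p<2$, and let $h:\R_+\to\R_+$ be non-decreasing and unbounded. There are a coefficient $a$ satisfying $\mathbf{(H_1)}$ and an odd $g\in C^\infty(\R)$, with
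\[
g'\geq1,\qquad|g(s)|\leq|s|+|s|^{m_p}h(|s|),
\]
such that generic data in $X_p$ have no distributional solution on $(0,T)$ for any $T>0$.
\end{description}
\end{Theorem}

\begin{Remark}
By $(i)$, the range $p\geq2$ in \cite[Theorem 3.1]{KC} and \cite[Theorem 2.1]{CKMM} cannot be enlarged, as long as $a\,g(z_t)$ is to be a locally integrable function. By $(ii)$, the growth bound of Theorem~\ref{thm:ex} remains optimal for $1<p<2$ if one only asks for distributional solutions. The functions $g$ constructed below have long affine pieces. We do not claim that distributional solutions fail to exist for every $g$ violating $\mathbf{(G_p)}$.
\end{Remark}

After a reflection, we assume that $1$ is an endpoint of $\omega$. Let $b$ be the right end of a maximal non-trivial interval on which $a$ vanishes. For some $\ell>0$,
\[
a=0\ \text{on }[b-\ell,b]\subset(0,1),\qquad\alpha(x):=\int_b^xa>0\quad\text{for }x>b .
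\]
For small $\kappa>0$, let $y_0<y_1<y_2<y_3$ be the first points after $b$ where $\alpha$ takes the values $2^{-20}\kappa$, $\kappa/2$, $\kappa$ and $2\kappa$. They tend to $b$ as $\kappa\to0$. Put $d=y_2-y_1$ and $L=24d$. We call $\kappa$ \emph{admissible} if $y_3-y_0\leq L$.

\begin{Lemma}\label{lem:adm}
There are arbitrarily small admissible $\kappa$.
\end{Lemma}
\begin{pf}
For $j\geq j_0$, let $x_j$ be the first point where $\alpha=2^{-j}$, and let $\delta_j=x_j-x_{j+1}$. Then $\delta_j\to0$ and $2^{-j-1}/\|a\|_\infty\leq\delta_j\leq1$. Given $n\geq j_0$, let $j$ maximize $4^{\min(j,n)}\delta_j$. The maximum lies between $2^{n-1}/\|a\|_\infty$ and $4^j$, so $j\to\infty$ with $n$. By maximality, $\delta_{j-1}\leq4\delta_j$ and $\delta_i\leq\delta_j$ for $i\geq j$. For $\kappa=2^{-j}$ we have $d=\delta_j$ and $y_3-y_0=\delta_{j-1}+\dots+\delta_{j+19}\leq24d$.
\end{pf}

\subsection{An auxiliary problem with dry friction}
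Fix an admissible $\kappa$ and an amplitude $A>0$. Set
\begin{equation}\label{Fdef}
a_\kappa=a\one_{[y_0,y_3]},\qquad F=A\Big/\!\int a_\kappa\ \in\Big[\frac A{2\kappa},\frac A\kappa\Big].
\end{equation}
We describe a rectangular pulse hitting the dry friction $Fa_\kappa\,\mathrm{sgn}(z_t)$ on the whole line. Pulses in rods with dry friction are a classical topic in the mechanics of pile driving; see \cite{Al}. We need a formula that allows an arbitrary coefficient.

In this subsection we translate $x$ so that $y_0=0$. Put
\[
\phi(x)=F\int_{-\infty}^xa_\kappa,\qquad\chi_1=A-\phi,\qquad\chi_2=(A-2\phi)_+ .
\]
The functions $\chi_1,\chi_2$ are non-increasing, equal $A$ for $x\leq0$, and vanish for $x\geq y_3$. For $(t,x)\in\R^2$ define
\begin{align*}
\bar\xi&=\chi_1(x)\one_{\{t>x\}}-\chi_2(x)\one_{\{t>x+2L\}},\\
2\bar v&=-\chi_1\Big(\frac{x+t}2\Big)\one_{\{t>x\}}+\chi_2\Big(\frac{x+t}2-L\Big)\one_{\{t>x+2L\}},\qquad\bar\rho=\bar\xi+2\bar v,\\
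\sigma&=F\,\one_{[y_0,y_3]}(x)\Big(-\one_{\{t>x\}}+2\cdot\one_{\{\chi_2(x)>0\}}\one_{\{t>x+2L\}}\Big).
\end{align*}

\begin{Lemma}\label{lem:dry}
We have $\bar\xi_t+\bar\xi_x=a\sigma$ and $\bar\rho_t-\bar\rho_x=-a\sigma$. Moreover:
\begin{description}
\item[$(a)$] $|\sigma|\leq F$, and $\sigma=F\,\mathrm{sgn}\,\bar v$ wherever $x\in[y_0,y_3]$ and $\bar v\neq0$.
\item[$(b)$] $|\bar v|\leq A/2$, and for each $x$ the set $\{t:\bar v(t,x)\neq0\}$ has measure at most $6L$.
\item[$(c)$] $\bar\xi(t)$ and $\bar\rho(t)$ vanish outside $[-|t|-2L,y_3]$. For $t\leq0$ we have $\sigma=0$, $\bar\rho=0$ and $\bar\xi(t)=A\one_{[t-2L,t)}$.
\item[$(d)$] For $t\geq3L$ we have $\bar\xi=\min(\phi,A-\phi)$, which is at least $A/8$ on $[y_1,y_2]$.
\end{description}
\end{Lemma}
\begin{pf}
The function $\bar\xi$ jumps only across right-going characteristics, and $\bar\rho$ is continuous across them. The equations thus follow from $\chi_1'=-Fa_\kappa$ and $\chi_2'=-2Fa_\kappa\one_{\{\chi_2>0\}}$.

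$(a)$ Clearly $\sigma\in\{0,\pm F\}$. Let $0\leq x\leq y_3$. If the first term of $\bar v$ is non-zero, then $x<t<2L-x$. In that case the second term vanishes and $\sigma=-F$. If the second term is non-zero, then $\frac{x+t}2-L>x$. In that case $\chi_2(x)>0$, the first term vanishes and $\sigma=F$.

$(b)$ The two terms have opposite signs and moduli at most $A$. For $t>x+2L$, they cancel if $x+t\leq0$ and both vanish if $x+t\geq4L$. So $\bar v\neq0$ requires $x<t\leq x+2L$ or $0<x+t<4L$.

$(c)$ All terms vanish for $x\geq y_3$. For $x\leq0$ we have $\bar\xi=A\one_{\{x<t\leq x+2L\}}$. Finally, $\bar\rho=0$ unless $t>|x|$, and $\sigma=0$ unless $t>x\geq0$.

$(d)$ For $t\geq3L$ we have $\bar\xi=\chi_1-\chi_2$. On $[y_1,y_2]$,
\[
\frac\phi A=\frac{\alpha/\kappa-2^{-20}}{2-2^{-20}}\in\Big[\frac18,\frac12\Big].
\]
\end{pf}

\subsection{Nonexistence for the nonlinear problem}
Dry friction holds the kink in $(d)$ forever. A nonlinearity which imitates dry friction for velocities between $V$ and $A$ holds it for a time of order at least $Ad/V$.

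\begin{Proposition}\label{prop:dist}
Let $1\leq p<2$, let $\kappa_n\to0$ be admissible, and let $1\leq V_n\leq A_n$. Let $d_n$ and $F_n$ be the corresponding values of $d$ and $F$. Assume that
\begin{equation}\label{param}
A_n^pd_n\to0,\qquad A_n^2d_n/V_n\to\infty .
\end{equation}
Let $g(s)=s+g_0(s)$, where $g_0$ is smooth, odd, non-decreasing and equal to $F_n$ on $[V_n,A_n]$ for each $n$. Then the assumption of Lemma~\ref{lem:baire} holds for every neighborhood $U$ of a point $(t_*,b)$ with $0<t_*<\ell$.
\end{Proposition}
\begin{pf}
Fix a bounded $\xi_0$, take $n$ large and drop the index. Put $\tau=2^{-14}Ad/V$. By \eqref{param}, $Ad\to0$, so that $\tau\to0$ and $\tau/d\to\infty$.

Place the origin of the solution of Lemma~\ref{lem:dry} at $(t_*,y_0)$. By $(c)$, it is supported in $[b-\ell,y_3]\subset(0,1)$ for $0\leq t\leq t_*+\tau$. Setting $\bar\xi(t,-x)=\bar\rho(t,x)$ for $0<x<1$, we obtain a function on $\T$ to which \eqref{rel} applies. Let $P=\bar\xi(0)$. Then $\|P\|_p^p=48A^pd\to0$. Let $\xi$ be the solution issued from $\xi_0+P$. In \eqref{rel} we write
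\[
\big(\sigma-g(v)\big)(v-\bar v)\leq\tfrac14\bar v^2+W,\qquad W=\big(\sigma-g_0(v)\big)(v-\bar v).
\]
By $(b)$, the term $\bar v^2/4$ contributes at most $2\kappa\cdot6L\cdot A^2/4=72\kappa A^2d$ to $D$. We bound $W$ in three regions.

\emph{On $[y_0,y_3]$.} For $t\leq t_*$ we have $\sigma=\bar v=0$, so $W\leq0$. For $t>t_*$ we claim that $W\leq FV$. If $\bar v=0$, then $W\leq0$ for $|v|\geq V$, and $W\leq\sigma v\leq FV$ otherwise. If $\bar v>0$, then $\sigma=F$, and $g_0(v)\leq F$ for $v\leq\bar v$. So $W>0$ forces $\bar v<v<V$, and then $W\leq FV$. The case $\bar v<0$ is symmetric. By \eqref{Fdef}, this region contributes at most $4AV\tau=2^{-12}A^2d$.

\emph{On $[b,y_0)$.} Here $\sigma=0$, and $W>0$ only if $v$ lies between $0$ and $\bar v$. Hence $W\leq F|\bar v|$. By $(b)$ and \eqref{Fdef}, this region contributes at most
\[
4\cdot2^{-20}\kappa F\cdot6L\cdot\frac A2\leq288\cdot2^{-20}A^2d\leq2^{-11}A^2d .
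\]

\emph{Elsewhere.} We have $\sigma=0$ and $a\bar v=0$, so $aW\leq0$.

Since $A^2d\to\infty$, we obtain for large $n$ and $t\leq t_*+\tau$
\[
D(t)\leq\|\xi_0\|_2^2+\big(72\kappa+2^{-12}+2^{-11}\big)A^2d\leq2^{-10}A^2d .
\]
By $(c)$ and $(d)$, Lemma~\ref{lem:imp} applies with $I=(y_1,y_2)$ and $J=[t_*+3L,t_*+\tau]$. For large $n$ we have $|J|\geq\tau/2$ and $J\times(I+[0,L])\subset U$. Hence $\I_U(\xi_0+P)\geq A\tau/1536$, which tends to infinity by \eqref{param}.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:dist}]
Suppose that Proposition~\ref{prop:dist} applies. Use Lemma~\ref{lem:baire} for the small discs of rational radius centered at the points $(t_*,b)$ with $t_*\in(0,\ell)$ rational. For generic data, the damping term of the generalized solution is then non-integrable near every point of $(0,\ell)\times\{b\}$. This segment meets the open set $\Delta_T$ for every $T>0$. By Lemma~\ref{lem:uniq}, there is no distributional solution. It remains to choose the parameters.

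\medskip\noindent\textbf{Item $(i)$.}
Start from $A_0=F_0=1$. For $n\geq1$ put $V_n=2A_{n-1}$ and $A_n=(nV_n/d_n)^{1/2}$. By Lemma~\ref{lem:adm}, we can take an admissible $\kappa_n\leq1/n$ so small that
\[
A_n>V_n,\qquad F_n>F_{n-1},\qquad nV_nA_n^{-1/n}\leq1/n .
\]
Then $A_n^2d_n/V_n=n$, and $A_n^pd_n=nV_nA_n^{p-2}\to0$ for every $p<2$. The intervals $[V_n,A_n]$ are disjoint and go to infinity, and $(F_n)$ increases. So a function $g_0$ as in Proposition~\ref{prop:dist} exists, and it serves for all $p<2$ at once.

\medskip\noindent\textbf{Item $(ii)$.}
Write $m=m_p$, $b=1/2$ and $A_0=1$. Choose successively $V_n>2A_{n-1}$ with $h(V_n/2)\geq2^{m+n+1}n^{2m+1}$, and put
\[
A_n=(n^2V_n)^{1/(2-p)},\qquad d_n=\frac1{nA_n^p}.
\]
Then $A_n\geq V_n$ and \eqref{param} holds. Define
\[
a(x)=\sum_{n\geq1}2^{-n}\min\big(1,(x-b)_+/d_n\big).
\]
This function satisfies $\mathbf{(H_1)}$ and vanishes on $[0,b]$. It is concave and non-decreasing on $[b,1]$. Hence $\alpha(b+r)/r$ is non-decreasing, $\alpha(b+r)/r^2$ is non-increasing, and $\alpha(b+r)\geq r\,a(b+r)/2$.

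With $r_i=y_i-b$, it follows that $r_1\leq r_2/\sqrt2$ and $r_3\leq2r_2\leq8d$. So every small $\kappa$ is admissible, and $\kappa\geq d\,a(b+d)/2$. The length $d$ is a positive continuous function of $\kappa$ and tends to $0$ with it. For large $n$ it therefore takes the value $d_n$ at some $\kappa_n$, with $\kappa_n\to0$. Since $a(b+d_n)\geq2^{-n}$, \eqref{Fdef} gives
\[
F_n\leq2^{n+1}A_n/d_n=2^{n+1}n^{2m+1}V_n^m\leq(V_n/2)^m\,h(V_n/2).
\]
Also $F_n\to\infty$, so we may keep only a subsequence of indices along which $F_n$ increases. Let $g_0$ be smooth and odd. On $\R_+$, let it rise to the value $F_n$ on each remaining interval $[V_n/2,V_n]$, and be locally constant elsewhere. Then $g_0=F_n$ on $[V_n,A_n]$, and $g_0(s)\leq s^mh(s)$ for $s\geq0$. Proposition~\ref{prop:dist} applies.
\end{pf}

\end{document}
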